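# An Area Law and a Selection Principle for the θ-Relaxation of Semilinear Obstacle Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osmani, Haddou and Bensalem relax optimal control of the obstacle problem by means of the constraint $\theta_\alpha(y)+\theta_\alpha(\xi)\le 1$. We ask what the choice of $\theta$ changes. Assuming smooth nondegenerate free boundaries and quadratic growth, we compute the leading term of the error in the optimal value for every admissible $\theta$. For their three functions, it is the area of the relaxed complementarity set times an integral over the free boundary. The formula also tells which optimal controls the relaxation can approach. An example shows that two admissible functions $\theta$ can lead to different optimal controls.

## 1. INTRODUCTION

This paper is concerned with the role of the smoothing function in the method of Osmani, Haddou and Bensalem [13]. They replace the complementarity between the state $y\ge0$ of a semilinear obstacle problem and its multiplier $\xi\ge 0$ by $\theta_\alpha(y)+\theta_\alpha(\xi)\le1$. Following [9], they propose

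$$\theta^1_\alpha(x)=\frac{x}{x+\alpha},\qquad \theta^W_\alpha(x)=1-e^{-x/\alpha},\qquad \theta^{\log}_\alpha(x)=\frac{\log(1+x)}{\log(1+x+\alpha)} .$$

For $\theta^1$ they show that a subsequence of relaxed solutions tends to some optimal control. In their Tables 1 and 2, the values computed with $\theta^1$ and $\theta^{\log}$ agree in all printed digits for $\alpha\le10^{-2}$, although the complementarity residuals differ. This suggests a question. *Which feature of $\theta$ does the relaxed problem see, and can it affect the limit?*

Let $j_0$ and $j_\alpha$ be the exact and the relaxed optimal values. Let $\mu_\alpha$ be the area of $\{(s,t)\in[0,1]^2:\theta_\alpha(s)+\theta_\alpha(t)\le1\}$. For the three functions above, under the assumptions $(\mathcal H_1)$ and $(\mathcal H_2)$ below, we prove that

$$j_0-j_\alpha=\mu_\alpha\Big(\max_{\bar v\ \mathrm{optimal}}\int_\Gamma\frac{(\partial_Ap)^+}{\lambda}\,dS+o(1)\Big).$$

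Here $\Gamma$ is the free boundary, $\lambda$ the contact force and $\partial_Ap$ the conormal derivative of the adjoint state. The area is asymptotic to $2\alpha^2\log(1/\alpha)$ for both $\theta^1$ and $\theta^{\log}$, and to $\pi^2\alpha^2/6$ for $\theta^W$. Only maximizers of the integral can be limits of relaxed solutions. For a general $\theta$, explicit volume terms appear as well, and they can change the limit.

Relaxation of the complementarity condition in obstacle control goes back to Bergounioux [4]. The function $\theta^1$ gives the scheme $y\xi\le t=\alpha^2$ of Scholtes [17]. Ralph and Wright [14] proved an $O(t)$ error for this scheme on nondegenerate finite dimensional problems, whereas the formula above gives the order $t\log(1/t)$. In function space, see [11] for stationarity of limits, [12, 16] for paths and convergence rates of penalty-type smoothings, and [10] for a recent energy estimate for the logarithmic barrier in the Signorini problem. Optimal controls need not be unique [6], and a given one is usually singled out by Barbu's adapted penalization [2]. To our knowledge, neither the leading term of the error nor the control selected by the unmodified method has been identified before.

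We combine the $L^2$ estimates of Brezis [5] for monotone graphs with Rellich's multiplier $X\cdot\nabla y$ [15]. The field $X$ is chosen so that this multiplier reproduces the adjoint state near $\Gamma$, which avoids any analysis of the boundary layer. That a layer may act only through the integral of its nonlinearity is familiar from combustion theory [3]. Selection of minimizers by a first order term follows the idea of [1].

Sections 2 and 3 present the exact and the relaxed problems. Section 4 studies states that saturate the relaxed constraint, and Section 5 expands them. The main results are in Section 6, and the example is in Section 7.

## 2. PROBLEM SETTING

Let $\Omega\subset\mathbb R^n$, $n\geq 1$, be a smooth bounded domain, and let $\|\cdot\|$ be the $L^2(\Omega)$ norm. The operator
$$Ay=-\operatorname{div}(\mathbf a\nabla y)+b\cdot\nabla y+cy$$
has smooth coefficients on $\bar\Omega$, with $\mathbf a=(a_{ij})$ symmetric and positive definite. Its form $a(\cdot,\cdot)$ is coercive on $H^1_0(\Omega)$. The function $g\in C^1(\mathbb R)$ is nondecreasing, and $g'$ is bounded and locally Lipschitz. We fix $f,v_d\in L^2(\Omega)$, a Hölder continuous $z_d$ on $\bar\Omega$, a number $\nu>0$, and a nonempty closed convex set $U_{ad}\subset L^2(\Omega)$. As in [13], the obstacle is $0$.

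For $v\in L^2(\Omega)$, the equation

$$Ay+g(y)=f+v+\xi \tag{2.1}$$

has a unique solution $y=S(v)\in H^2\cap H^1_0$, $\xi\in L^2$ with $y\ge0$, $\xi\ge0$ and $y\xi=0$ (see [2]). Since the derivatives of $y$ vanish a.e. on $\{y=0\}$,

$$\xi=(g(0)-f-v)\mathbf 1_{\{y=0\}}. \tag{2.2}$$

For two such solutions, testing the difference of the equations with $y-\bar y$ gives

$$\|y-\bar y\|_{H^1}^2+\int_\Omega(y\bar\xi+\bar y\xi)\le C\|v-\bar v\|_{H^{-1}}^2. \tag{2.3}$$

We also use the following *comparison principle*, obtained by testing with $(y_1-y_2)^+$. Suppose that $(y_1,\xi_1)$ and $(y_2,\xi_2)$ satisfy (2.1) with the same $v$, that $y_1\le y_2$ on $\partial\Omega$, and that $\xi_1\le\xi_2$ on $\{y_1>y_2\}$. Then $y_1\le y_2$.

The control problem is

$$j_0=\min_{v\in U_{ad}}J(S(v),v),\qquad J(y,v)=\tfrac12\|y-z_d\|^2+\tfrac\nu2\|v-v_d\|^2. \tag{$\mathcal P$}$$

We call a control $\bar v$, with state $\bar y$, *regular* if it satisfies the following condition.

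**$(\mathcal H_1)$** The contact set $\Lambda=\{x\in\Omega:\bar y(x)=0\}$ is compact, and it is the closure of a nonempty open set with $C^3$ boundary $\Gamma$. With $\Omega^+=\Omega\setminus\Lambda$, we have $\bar y\in C^3(\overline{\Omega^+})$ and $\nabla\bar y\ne0$ on $\partial\Omega$. The function $g(0)-f-\bar v$ is Lipschitz and positive in a neighbourhood of $\Lambda$.

Let $\lambda$ be a positive Lipschitz function on $\bar\Omega$ that equals $g(0)-f-\bar v$ near $\Lambda$. Then $\bar\xi=\lambda\mathbf 1_\Lambda$. Let $\mathbf n$ be the unit normal on $\partial\Omega^+$ pointing into $\Omega^+$, and put $\partial_AP=\mathbf a\nabla P\cdot\mathbf n$. From $\bar y\in H^2$ and (2.1) we get, from the side of $\Omega^+$,

$$\nabla\bar y=0,\qquad \partial^2_{\mathbf n}\bar y=\lambda/(\mathbf a\mathbf n\cdot\mathbf n)\quad\text{on }\Gamma. \tag{2.4}$$

Set $L=A+g'(\bar y)$, with form $a_L$ and formal adjoint $L^*$, and let
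$$\mathcal T=\{P\in C^2(\overline{\Omega^+}):P=0\text{ on }\partial\Omega^+\}.$$
Elements of $\mathcal T$ are extended by zero to $\Lambda$. By the Schauder and $W^{2,q}$ theories [8], for Hölder continuous $r$ the equation $L^*P=r$ in $\Omega^+$ has a unique solution in $\mathcal T$, and

$$\|P\|_{C^1(\overline{\Omega^+})}\le C\|r\|_{L^{n+1}(\Omega^+)}. \tag{2.5}$$

The *adjoint state* is the solution $p\in\mathcal T$ of $L^*p=z_d-\bar y$. Finally, we fix $d\in\mathcal T$ that is positive in $\Omega^+$ and equals the distance to $\partial\Omega^+$ near $\partial\Omega^+$.

## 3. THE RELAXED PROBLEM AND ITS AREA

### 3.1. The relaxed complementarity set

Let $\theta_\alpha:[0,\infty)\to[0,1)$ be continuous, nondecreasing and concave, with $\theta_\alpha(0)=0$ and $\theta_\alpha(x)\to1$ as $\alpha\to0$ for each $x>0$. This covers all families admitted in [13]. Define

$$\mathcal C_\alpha=\{(s,t)\in[0,\infty)^2:\theta_\alpha(s)+\theta_\alpha(t)\le1\},$$
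$$h_\alpha(s)=\sup\{t:(s,t)\in\mathcal C_\alpha\},\qquad \mu_\alpha=|\mathcal C_\alpha\cap[0,1]^2| .$$

We usually drop the index $\alpha$. The set $\mathcal C$ is closed and symmetric, and it contains both half-axes. With each of its points $(s,t)$ it contains $[0,s]\times[0,t]$. We have $\mu>0$, and $\mu\to0$ by dominated convergence. All statements below concern small $\alpha$.

**Lemma 3.1.**

1. On $\mathcal C$ we have $st\le\mu(1+s+t)$.
2. For $T\ge1$, $|\mathcal C\cap([0,1]\times[0,T])|\le T\mu$ and $|\mathcal C\cap[0,T]^2|\le2T\mu$.
3. For $s>\mu$, $h(s)\le\mu/\min(s,1)$. For each $\delta>0$, the functions $h/\mu$ are bounded and Lipschitz on $[\delta,\infty)$, uniformly for small $\alpha$.

*Proof.* The rectangle property gives $\min(s,1)\min(t,1)\le\mu<1$ on $\mathcal C$. This proves (1) and the bound in (3). The horizontal sections of $\mathcal C$ decrease, and $\mathcal C$ does not meet $[1,\infty)^2$, whence (2). The set $\{\theta(s)+\theta(t)>1\}$ is convex, so $h$ is convex. The bound on $[\delta/2,\infty)$ therefore gives a Lipschitz bound on $[\delta,\infty)$. ∎

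Besides the functions of [13], we shall use $\theta^*_\alpha(x)=1-(1+x/\alpha)^{-1/2}$.

**Proposition 3.1.** As $\alpha\to0$, for fixed $s>0$:

| Function | $\mu_\alpha\sim$ | $\lim h_\alpha(s)/\mu_\alpha$ |
|---|---|---|
| $\theta^1,\ \theta^{\log}$ | $2\alpha^2\log(1/\alpha)$ | $0$ |
| $\theta^W$ | $\pi^2\alpha^2/6$ | $0$ |
| $\theta^*$ | $8\alpha^{3/2}$ | $1/(4\sqrt s)$ |

For $\theta^1$, $\theta^{\log}$ and $\theta^W$ we also have $st\le C\mu$ on $\mathcal C$.

*Proof.* For $\theta^1$ we have $\mathcal C=\{st\le\alpha^2\}$, so $\mu=\alpha^2(1+2\log(1/\alpha))$.

For $\theta^{\log}$ we have $\mathcal C=\{q(s)q(t)\le\alpha^2\}$, where
$$q(x)=\frac{\alpha\log(1+x)}{\log(1+\alpha/(1+x))},\qquad x\le q(x)\le x(1+x+\alpha).$$
Thus $\mathcal C$ lies in $\{st\le\alpha^2\}$ and contains $\{st\le\alpha^2(1+\delta+\alpha)^{-2}\}\cap[0,\delta]^2$. Let $\alpha\to0$ and then $\delta\to0$.

For $\theta^W$ and $\theta^*$ we have $\mathcal C_\alpha=\alpha\mathcal C_1$. For $\theta^W$, $h_1(s)=-\log(1-e^{-s})$ decays exponentially and has integral $\pi^2/6$. Also $\theta^W\ge\theta^1$, so $st\le\alpha^2$ on $\mathcal C$. For $\theta^*$, $h_1(s)\sim2s^{-1/2}$ at infinity, so $|\mathcal C_1\cap[0,T]^2|\sim8\sqrt T$. ∎

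### 3.2. The relaxed problem

A triple $(y,v,\xi)\in H^1_0\times U_{ad}\times L^2$ is *feasible* if it satisfies (2.1), $(y,\xi)\in\mathcal C_\alpha$ a.e., and $\|\xi\|\le R$. The relaxed problem is

$$j_\alpha=\inf\{J(y,v):(y,v,\xi)\text{ feasible}\}. \tag{$\mathcal P^\alpha$}$$

The constant $R$ is fixed, with $R>\|\bar\xi\|$ for every solution of $(\mathcal P)$. If $st\le C\mu$ on $\mathcal C$, we also allow $R=\infty$. Feasible triples with $J(y_\alpha,v_\alpha)\le j_\alpha+o(\mu_\alpha)$ are called *quasi-solutions*. They always exist, and they include the exact solutions.

**Lemma 3.2.** Let $(y_\alpha,v_\alpha,\xi_\alpha)$ be feasible, with $v_\alpha$ bounded. Then $z=y_\alpha-S(v_\alpha)$ is nonnegative, $\|z\|_{H^1}^2\le C\mu$, and $y_\alpha\xi_\alpha/\mu$ is bounded in $L^2$. For quasi-solutions, every sequence $\alpha\to0$ has a subsequence along which $v_\alpha$ converges in $L^2$ to an optimal control.

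*Proof.* Comparison gives $z\ge0$. Testing with $z$ gives $\|z\|_{H^1}^2\le C\int y_\alpha\xi_\alpha\le C\mu(1+\|z\|)$. Together with Lemma 3.1(1), or with $st\le C\mu$ if $R=\infty$, this proves both bounds.

Since $j_\alpha\le j_0$, the controls of quasi-solutions form a minimizing family for $(\mathcal P)$. By (2.3), $S$ maps weakly convergent sequences to strongly convergent ones. Hence weak limits $\bar v$ are optimal and $\|v_\alpha-v_d\|\to\|\bar v-v_d\|$, so the convergence is strong. ∎

We shall often use Vitali's theorem in the following form.

**(V)** A family that is bounded in $L^2$ and tends to $0$ in measure tends to $0$ in $L^1$.

When checking convergence in measure, we pass to a.e. convergent subsequences without further comment.

## 4. SATURATED STATES

In Sections 4 and 5, $\bar v$ is a regular control and $v_\alpha\to\bar v$ in $L^2$. We write $y=S(v_\alpha)$ and denote its multiplier by $\xi$. We set
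$$\varepsilon=\|v_\alpha-\bar v\|,\qquad \rho=\mu+\varepsilon^2 .$$

For $M\in(0,\infty]$ and $s,t\ge0$, define
$$H(s)=\int_1^s\min\{h(r),M\}\,dr,\qquad B(s,t)=\int_1^s\min\{h(r),t\}\,dr .$$
Extended by $-\infty$ to $s<0$, the function $H$ is concave and upper semicontinuous. Let $\beta$ be its superdifferential, so that $-\beta$ is maximal monotone. If $t\in\beta(s)$, then $\min(h,M)\ge t$ on $(0,s)$ and $\min(h,M)\le t$ on $(s,\infty)$. In particular $(s,t)\in\mathcal C$. By the symmetry of $\mathcal C$,

$$\partial_sB=\min\{h(s),t\},\qquad\partial_tB=-(h(t)-s)^+\qquad(t>\mu). \tag{4.1}$$

**Lemma 4.1.** We have $|B(s,t)|\le\mu(1+s+t)$, and $|H(s)|\le\mu(1+s+t)$ if $t\in\beta(s)$. Moreover, let $t_\alpha\in\beta(s_\alpha)$.

1. If $s_\alpha\to s>0$, then $t_\alpha=h(s)+o(\mu)$ and $H(s_\alpha)=B(s,\tau)+o(\mu)$ for each fixed $\tau>0$.
2. If $t_\alpha\to t\in(0,M)$, then $s_\alpha=h(t)+o(\mu)$ and $H(s_\alpha)=B(0,t)+th(t)+o(\mu)$.

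*Proof.* For $s\le1$, both $|B|$ and $|H|$ are at most $|\mathcal C\cap([0,1]\times[0,t])|$. For $s\ge1$, both are at most $\mu(s-1)$. The bounds and (1) now follow from Lemma 3.1.

In (2), $(s_\alpha,t_\alpha)\in\mathcal C$ gives $s_\alpha\le h(t_\alpha)$. No point $(r,\tau)$ with $r>s_\alpha$ and $\tau>t_\alpha$ lies in $\mathcal C$, so $h(\tau)\le s_\alpha$ for $\tau>t_\alpha$. By continuity, $s_\alpha=h(t_\alpha)$. Also $H(s_\alpha)=B(0,t_\alpha)+s_\alpha t_\alpha$. We conclude by Lemma 3.1(3) and (4.1). ∎

A *saturated state* is a solution $(Y,\Xi)\in H^2\times L^2$ of

$$AY+g(Y)=f+v_\alpha+\Xi,\qquad \Xi/\kappa\in\beta(Y/\kappa)\ \text{ a.e.},\qquad Y=\sigma\text{ on }\partial\Omega. \tag{4.2}$$

We need two choices of the parameters.

- **Case I:** $\kappa=1$, $M=\infty$ and $\sigma=2\mu$. This will give an upper barrier for all feasible states.
- **Case II:** $\kappa\in C^\infty(\bar\Omega)$ is fixed, $0<\kappa\le1$, $\max(\lambda/\kappa)<M<\infty$ and $\sigma=0$. This will give nearly optimal feasible states.

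In both cases $(Y,\Xi)\in\mathcal C$ a.e. We put
$$u=Y/\kappa,\qquad\eta=\Xi/\kappa,\qquad Z=Y-y.$$

**Lemma 4.2.** Problem (4.2) has a solution such that $Z\ge0$, $\Xi\to\bar\xi$ in $L^2$, and

$$\|Z\|_{H^1}^2+\int_\Omega Z\,|\Xi-\xi|=o(\mu). \tag{4.3}$$

In Case I, $y_\alpha\le Y$ for every feasible triple $(y_\alpha,v_\alpha,\xi_\alpha)$.

*Proof.* *Existence.* The set $\beta(\sigma)$ meets $[0,m]$, where $m=1$ in Case I and $m=M$ in Case II. Replace $\beta$ by its Yosida approximation. This is a nonnegative, nonincreasing Lipschitz function whose value at $\sigma$ is at most $m$. The resulting equation is strongly monotone, hence solvable. Testing with $Y-\sigma$ bounds $Y$ in $H^1$, uniformly in both parameters.

Write the equation as
$$-\operatorname{div}(\mathbf a\nabla u)=F+\eta,$$
where $F\in L^2$ is a Lipschitz function of $(u,v_\alpha)\in H^1\times L^2$. We have $\mathbf a\nabla u\cdot\nabla\eta\le0$. Testing with $(\eta-N)^+$ for $N\ge m$, and with $\zeta\eta$ for $0\le\zeta\in C_c^\infty(\Omega)$, gives

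$$\|(\eta-N)^+\|\le\|(|F|-N)^+\|,\qquad\int\zeta(F+\eta)\eta\le\int\eta\,\mathbf a\nabla u\cdot\nabla\zeta. \tag{4.4}$$

Thus $\eta$ is bounded in $L^2$ and $u$ is bounded in $H^2$. Let the Yosida parameter tend to zero. By compactness and maximal monotonicity we obtain a solution of (4.2). The bounds and (4.4) persist by weak lower semicontinuity.

*Comparison.* On $\{y>Y\}$ we have $\xi=0\le\Xi$, so $Z\ge0$. In Case I, on $\{y_\alpha>Y\}$ we have $\xi_\alpha\le h(y_\alpha)\le\Xi$, so $y_\alpha\le Y$.

*Convergence of the multipliers.* Since $\int Y\Xi\le C\mu$, every weak limit of $(Y,\Xi)$ solves the obstacle problem with control $\bar v$. Hence $u\to\bar u=\bar y/\kappa$ in $H^1$, $F\to\bar F$ in $L^2$, and $\eta\rightharpoonup\bar\eta=\bar\xi/\kappa$.

We have $\bar\eta\nabla\bar u=0$ and $\bar\eta(\bar F+\bar\eta)=0$. The second inequality in (4.4) therefore yields $\limsup\int\zeta\eta^2\le\int\zeta\bar\eta^2$, so $\eta\to\bar\eta$ in $L^2_{\rm loc}$. The first inequality makes $\eta^2$ uniformly integrable along any sequence $\alpha\to0$. So $\eta\to\bar\eta$ in $L^2(\Omega)$.

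By (2.2) and (2.3), $\xi\rightharpoonup\bar\xi$ in $L^2$. The functions $\xi$ on $\Omega^+$ and $(g(0)-f-v_\alpha)^+-\xi$ on $\Lambda$ are nonnegative and tend weakly to zero. Hence $\xi\to\bar\xi$ in $L^1$.

*Energy estimate.* Test the difference of the equations for $Y$ and $y$ with $Z-\sigma$. The terms carrying a factor $\sigma$ are $o(\mu)$, so for some $c_1>0$
$$c_1\|Z-\sigma\|_{H^1}^2+\int Z(\xi-\Xi)^+\le\int Z(\Xi-\xi)^++o(\mu).$$
With the convention $0/0=0$,
$$\frac{Z(\Xi-\xi)^+}{\mu}=\frac{Y\Xi}{\mu}\cdot\frac ZY\cdot\frac{(\Xi-\xi)^+}{\Xi}.$$
The first factor is bounded in $L^2$, and the other two lie in $[0,1]$. The second tends to zero in measure on $\Omega^+$, and the third does so on $\Lambda$. Now (V) gives (4.3). ∎

The expansion of $Z$ involves the functions
$$e^\kappa=\min\{\kappa h(\bar y/\kappa),\lambda\}\ \text{ on }\Omega^+,\qquad k^\kappa=\kappa h(\lambda/\kappa)\ \text{ on }\Lambda.$$
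We write $e=e^1$. Note that $e^\kappa\le e$ and $k^\kappa\le\kappa h(\lambda)\le C\kappa\mu$.

**Lemma 4.3.** For constants $\gamma\in(0,1]$ we have $\int_{\Omega^+}d\,e^\gamma\le C\gamma\mu$, with $C$ independent of $\gamma$.

*Proof.* Let $N\ge1$ bound $\bar y$ and $\lambda$. By Lemma 3.1(2), the set $(\gamma\mathcal C)\cap[0,N]^2$ has area at most $2N\gamma\mu$. Near $\Gamma$, (2.4) gives $d\le C\partial_{\mathbf n}\bar y$. The substitution $s=\bar y$ then bounds the integral along each normal by a constant times this area. Elsewhere $d\le C\bar y$, and $\bar ye^\gamma$ is the area of a rectangle contained in the same set. ∎

**Lemma 4.4.** If $E$ is a compact subset of the interior of $\Lambda$, then $\|Z-k^\kappa\|_{L^1(E)}=o(\rho)$.

*Proof.* On $\Lambda$, (2.2) gives
$$Ay+g(y)-g(0)=(v_\alpha-\bar v-\lambda)\mathbf 1_{\{y>0\}}.$$
Test this with a smooth cutoff $\zeta\geq0$ that is supported in the interior of $\Lambda$ and equals $1$ on $E$, and move the derivatives onto $\zeta$. By (2.3), $\int_\Lambda y\le C\varepsilon^2$. Using $|v_\alpha-\bar v|\le\lambda/2+|v_\alpha-\bar v|^2/(2\lambda)$, we get
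$$|E\cap\{y>0\}|\le C\varepsilon^2.$$
By (2.2) again, $\|\lambda-\xi\|_{L^2(E)}\le C\varepsilon$. Now write
$$\lambda Z=Z\Xi+Z(\xi-\Xi)+Z(\lambda-\xi).$$
By (4.3), the last two terms are $o(\rho)$ in $L^1(E)$. The first equals $Y\Xi$ outside a set whose measure tends to zero, and it lies between $0$ and $Y\Xi$ everywhere. Lemma 4.1(2) and (V) give $Z\Xi=\lambda k^\kappa+o(\mu)$ in $L^1(E)$. ∎

## 5. FIRST ORDER EXPANSION OF THE STATES

### 5.1. Saturated states

**Theorem 5.1.** In Cases I and II, for all $P\in\mathcal T$ and $\varphi\in C(\Lambda)$,

$$\int_{\Omega^+}ZL^*P+\int_\Lambda\varphi Z=\int_{\Omega^+}Pe^\kappa+\int_\Lambda\varphi k^\kappa+\sigma\int_{\partial\Omega}\partial_AP\,dS+o(\rho). \tag{5.1}$$

*Proof.* It suffices to treat smooth $\varphi$. Indeed, the case $P=0$, $\varphi=1$ gives $\int_\Lambda Z\le C\rho$, and we may then approximate $\varphi$ uniformly.

*Step 1: the vector field.* Extend $\mathbf n$ to a thin tube around $\Gamma$ as the gradient of the signed distance. Let $0\le\chi\le1$ be a smooth cutoff supported in this tube and equal to $1$ near $\Gamma$. On $\Omega^+$ set
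$$X=\frac{\chi P}{\partial_{\mathbf n}\bar y}\,\mathbf n,\qquad\omega=\frac{(1-\chi)P}{\bar y}.$$
The numerators and denominators are $C^2$. The denominators vanish exactly to first order, on $\Gamma$ and on $\partial\Omega$ respectively, and $P$ vanishes there too. So $X$ and $\omega$ are Lipschitz. By (2.4), $\lambda X=(\partial_AP)\mathbf n$ on $\Gamma$.

On $\Lambda$ set $\omega=0$ and $\lambda X=\chi q\,\mathbf n$, where $q\in C^1$ solves, along each normal,
$$\partial_{\mathbf n}q+q\operatorname{div}\mathbf n=-\varphi,\qquad q=\partial_AP\text{ on }\Gamma.$$
Then $X$ is Lipschitz with compact support in $\Omega$, and
$$P=X\cdot\nabla\bar y+\omega\bar y\quad\text{in }\Omega .$$
On $\Lambda$, the function $\varphi+\operatorname{div}(\lambda X)$ is bounded and vanishes near $\Gamma$.

Apply Green's formula on $\Omega^+$ and on $\Lambda$. The terms on $\Gamma$ cancel, and we obtain

$$\int_{\Omega^+}ZL^*P-\int_\Lambda Z\operatorname{div}(\lambda X)=a_L(Z,P)+\int_\Lambda\lambda X\cdot\nabla Z+\sigma\int_{\partial\Omega}\partial_AP\,dS. \tag{5.2}$$

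*Step 2: linearization.* For $w\in H^2$ let
$$\mathcal M(w,v)=\int_\Omega(Aw+g(w)-f-v)\,X\cdot\nabla w.$$
By Rellich's identity, the second order part of $\mathcal M$ equals (with summation over repeated indices)
$$\int_\Omega a_{ij}\,\partial_iw\,\partial_jX_k\,\partial_kw-\tfrac12\operatorname{div}(a_{ij}X)\,\partial_iw\,\partial_jw .$$
The term containing $g$ equals $-\int_\Omega(\operatorname{div}X)\int_0^wg$. Hence $\mathcal M$ extends to $H^1\times L^2$ with a Lipschitz derivative. Moreover,
$$\partial_w\mathcal M(\bar y,\bar v)Z=a_L(Z,X\cdot\nabla\bar y)+\int_\Lambda\lambda X\cdot\nabla Z.$$
Since $\xi\nabla y=0$, we have $\mathcal M(y,v_\alpha)=0$. Expanding $\mathcal M(Y,v_\alpha)-\mathcal M(y,v_\alpha)$ gives

$$\int_\Omega\Xi\,X\cdot\nabla Y=a_L(Z,X\cdot\nabla\bar y)+\int_\Lambda\lambda X\cdot\nabla Z+O\big(\|Z\|_{H^1}(\|Z\|_{H^1}+\varepsilon)\big). \tag{5.3}$$

Next, test the difference of the equations with $\omega y$ and use $y\xi=0$. As $\bar y$ is bounded, the assumptions on $g'$ give
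$$|g(Y)-g(y)-g'(\bar y)Z|\le CZ(Z+|y-\bar y|).$$
Replacing $\omega y$ by $\omega\bar y$ and then linearizing $g$, we get

$$\int_\Omega\omega y\,\Xi=a_L(Z,\omega\bar y)+O\big((\|Z\|+\|\nabla Z\|_{L^2(\operatorname{supp}\omega)})(\|Z\|+\varepsilon)\big). \tag{5.4}$$

By (4.3), both remainders are $o(\rho)$.

*Step 3: the left sides of (5.3) and (5.4).* We have $\nabla H(u)=\eta\nabla u$ in the sense of distributions. To see this, take forward and backward difference quotients in
$$H(u(x'))-H(u(x))\le\eta(x)\,(u(x')-u(x)).$$
Therefore

$$\int_\Omega\Xi\,X\cdot\nabla Y=\int_\Omega-\operatorname{div}(\kappa^2X)\,H(u)+\kappa(X\cdot\nabla\kappa)\,u\eta. \tag{5.5}$$

Put $\tilde\lambda=\lambda/\kappa$. The following relations hold up to $o(\mu)$ in $L^1(\Omega)$:

$$\begin{aligned}H(u)&=B(\bar u,\tilde\lambda)+\tilde\lambda h(\tilde\lambda)\mathbf 1_\Lambda,\\ u\eta&=\bar u\min\{h(\bar u),\tilde\lambda\}+\tilde\lambda h(\tilde\lambda)\mathbf 1_\Lambda,\\ \nabla\big[B(\bar u,\tilde\lambda)\big]&=\min\{h(\bar u),\tilde\lambda\}\nabla\bar u-h(\tilde\lambda)\nabla\tilde\lambda\,\mathbf 1_\Lambda.\end{aligned}$$

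Indeed, after division by $\mu$ the errors are bounded in $L^2$, by Lemmas 3.1 and 4.1. The first two tend to zero in measure, by Lemma 4.1(1) on $\Omega^+$ and Lemma 4.1(2) on $\Lambda$. By (4.1), the third error is $-(h(\tilde\lambda)-\bar u)^+\nabla\tilde\lambda\,\mathbf 1_{\Omega^+}$, which at a.e. point vanishes for small $\alpha$. So (V) applies.

Insert these relations in (5.5) and integrate the term containing $B$ by parts. Since $\kappa\nabla\bar u+\bar u\nabla\kappa=\nabla\bar y$ and $\operatorname{div}(\kappa\lambda X)-\lambda X\cdot\nabla\kappa=\kappa\operatorname{div}(\lambda X)$, we obtain
$$\int_\Omega\Xi\,X\cdot\nabla Y=\int_{\Omega^+}e^\kappa X\cdot\nabla\bar y-\int_\Lambda k^\kappa\operatorname{div}(\lambda X)+o(\mu).$$
Likewise, $0\le y\Xi\le Y\Xi$, Lemma 4.1(1) and (V) give $\int\omega y\,\Xi=\int_{\Omega^+}\omega\bar ye^\kappa+o(\mu)$.

*Step 4: conclusion.* By Steps 2 and 3, the right side of (5.2) equals
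$$\int_{\Omega^+}Pe^\kappa-\int_\Lambda k^\kappa\operatorname{div}(\lambda X)+\sigma\int_{\partial\Omega}\partial_AP\,dS+o(\rho).$$
By Lemma 4.4, $\int_\Lambda(\varphi+\operatorname{div}(\lambda X))(Z-k^\kappa)=o(\rho)$. Adding the two relations gives (5.1). ∎

### 5.2. Arbitrary feasible states

The multiplier of a feasible triple may oscillate, so the preceding proof does not apply to it. We use the barrier of Case I instead.

**Proposition 5.1.** Let $(y_\alpha,v_\alpha,\xi_\alpha)$ be feasible and let $z=y_\alpha-y$. Then $\|z\|^2=o(\mu)$. For all $P\in\mathcal T$ and $\varphi\in C(\Lambda)$,

$$\int_{\Omega^+}zL^*P\le\int_{\Omega^+}P^+e+o(\rho),\qquad\int_\Lambda\varphi z\le\int_\Lambda\varphi^+h(\lambda)+o(\rho). \tag{5.6}$$

*Proof.* Take $Z$ from Case I, so that $0\le z\le Z$. The bound on $\|z\|$ follows from (4.3), and the second inequality follows from (5.1) with $P=0$. For the first inequality, write $P=(1-\chi)P+\chi P$. It is then enough to treat functions $P$ that vanish near $\Gamma$, and functions $P$ that vanish near $\partial\Omega$.

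*(i) $P$ vanishes near $\Gamma$.* Let $\zeta$ be smooth on $\bar\Omega$ and zero near $\Lambda$. Testing the equation for $z$ with $\zeta^2z$ gives
$$\int\zeta^2|\nabla z|^2\le C\|z\|^2+C\int_{\Omega^+}\frac z{y_\alpha}\,y_\alpha\xi_\alpha=o(\mu),$$
by Lemma 3.2 and (V). The computation leading to (5.4), with $\omega=P/\bar y$, therefore yields
$$\int_{\Omega^+}zL^*P=\int_{\Omega^+}\omega\,y\xi_\alpha+o(\rho).$$
We have $0\le y\xi_\alpha\le y_\alpha\xi_\alpha$ and $\xi_\alpha\le h(y_\alpha)$. By Lemma 3.1(3) and (V), $(y\xi_\alpha-\bar ye)^+=o(\mu)$ in $L^1(\Omega^+)$. This proves the claim in case (i).

Suppose now that $T\in\mathcal T$ is nonnegative with compact support in $\Omega^+$. The same identity, together with (5.1), gives

$$\int_{\Omega^+}zL^*T\ge-o(\rho),\qquad\int_{\Omega^+}(Z-z)L^*T\ge-o(\rho). \tag{5.7}$$

*(ii) Inequalities (5.7) hold for every nonnegative $T\in\mathcal T$.* First, for continuous $r\ge0$ on $\overline{\Omega^+}$,

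$$\int_{\Omega^+}Zr\le C\mu\|r\|_{L^{n+1}}+o(\rho). \tag{5.8}$$

For smooth $r$ this follows from (2.5), (5.1) and Lemma 4.3. The general case follows by uniform approximation from above.

Let $\Phi$ be smooth and convex, with $\Phi=0$ on $(-\infty,1]$ and $\Phi'=1$ on $[2,\infty)$. The function $T_\delta=\delta\Phi(T/\delta)$ is nonnegative and has compact support in $\Omega^+$. By convexity,
$$L^*T_\delta\le L^*T+r_\delta,\qquad r_\delta=(1-\Phi'(T/\delta))\,|L^*T|+C\delta.$$
Since $L^*T=0$ a.e. on $\{T=0\}$, we have $r_\delta\to0$ in $L^{n+1}$. For $w=z$ and for $w=Z-z$, we have $0\le w\le Z$. So (5.7) for $T_\delta$ and (5.8) give
$$\int wL^*T\ge\int wL^*T_\delta-\int Zr_\delta\ge-C\mu\|r_\delta\|_{L^{n+1}}-o(\rho).$$
Divide by $\rho$, let $\alpha\to0$, and then let $\delta\to0$.

*(iii) $P$ vanishes near $\partial\Omega$.* Fix $\gamma>0$. Since $P^+/d$ is continuous on $\overline{\Omega^+}$, there is $Q\in\mathcal T$ that vanishes near $\partial\Omega$ and satisfies $P^+\le Q\le P^++\gamma d$. By (ii) and (5.1), with all integrals over $\Omega^+$,
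$$\int zL^*P=\int ZL^*Q-\int(Z-z)L^*Q-\int zL^*(Q-P)\le\int Qe+o(\rho).$$
By Lemma 4.3, $\int Qe\le\int P^+e+C\gamma\mu$. As $\gamma$ is arbitrary, the proof is complete. ∎

## 6. THE AREA LAW AND THE SELECTED CONTROL

### 6.1. General smoothing functions

We now make the following assumption on $(\mathcal P)$.

**$(\mathcal H_2)$** Every optimal control $\bar v$ satisfies $(\mathcal H_1)$, and there is $c_2>0$ such that
$$J(S(v),v)\ge j_0+c_2\|v-\bar v\|^2\quad\text{for all }v\in U_{ad}\text{ near }\bar v\text{ in }L^2.$$

See [7] for second order conditions that give such growth. It can also be enforced at any optimal control by adding a small multiple of $\|v-\bar v\|^2$ to $J$, which amounts to an arbitrarily small change of $\nu$ and $v_d$. The set of optimal controls is compact, by the argument of Lemma 3.2. Under $(\mathcal H_2)$ it is therefore finite.

For an optimal control $\bar v$, define

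$$G_\alpha(\bar v)=\int_{\Omega^+}p^+\min\{h_\alpha(\bar y),\lambda\}\,dx+\int_\Lambda z_d^+\,h_\alpha(\lambda)\,dx .$$

By Lemma 4.3, $G_\alpha=O(\mu_\alpha)$. All maxima below are taken over the optimal controls.

**Theorem 6.1.** Assume $(\mathcal H_2)$. For every family $\theta_\alpha$ as in Section 3,

$$j_0-j_\alpha=\max G_\alpha+o(\mu_\alpha).$$

If the controls of quasi-solutions converge to $\bar v$ along a sequence $\alpha\to0$, then along that sequence
$$G_\alpha(\bar v)=\max G_\alpha+o(\mu_\alpha),\qquad\|v_\alpha-\bar v\|^2=o(\mu_\alpha).$$

*Proof.* *Upper bound for $j_\alpha$.* Fix an optimal control $\bar v$ and $\gamma\in(0,1)$. Let $\Lambda_\gamma=\{x\in\Lambda:\operatorname{dist}(x,\Gamma)\ge\gamma\}$. The sets
$$E_\pm=\{x\in\overline{\Omega^+}:\pm p/d\ge\gamma\}\cup\{x\in\Lambda_\gamma:\pm z_d\ge\gamma\}$$
are compact and disjoint. Choose a smooth $\kappa$ with $\gamma\le\kappa\le1$, $\kappa=1$ on $E_+$ and $\kappa=\gamma$ on $E_-$.

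Take the saturated state of Case II with $v_\alpha=\bar v$. Since $\|\Xi\|\to\|\bar\xi\|<R$, the triple $(Y,\bar v,\Xi)$ is feasible for small $\alpha$. By (4.3) and Theorem 5.1,
$$j_0-J(Y,\bar v)=\int_\Omega(z_d-\bar y)Z-\tfrac12\|Z\|^2=\int_{\Omega^+}pe^\kappa+\int_\Lambda z_dk^\kappa+o(\mu).$$

We compare the right side with $G_\alpha(\bar v)$.

- On $E_+$ the integrands coincide.
- On $E_-$ the difference is at most $C\gamma\mu$, by Lemma 4.3 and $k^\gamma\le C\gamma\mu$.
- The remaining points lie in $\Omega^+\cap\{|p|<\gamma d\}$, in $\Lambda\cap\{|z_d|<\gamma\}$, or in $\Lambda\setminus\Lambda_\gamma$. Each of these sets contributes at most $C\gamma\mu$.

Here $C$ does not depend on $\gamma$. Since $\gamma$ and $\bar v$ are arbitrary,

$$j_\alpha\le j_0-\max G_\alpha+o(\mu). \tag{6.1}$$

*Lower bound for $j_\alpha$.* Take quasi-solutions. By Lemma 3.2, any sequence $\alpha\to0$ has a subsequence along which $v_\alpha$ tends to an optimal control $\bar v$. With $y=S(v_\alpha)$ and $z=y_\alpha-y$,
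$$J(y_\alpha,v_\alpha)\ge J(y,v_\alpha)-\int_\Omega(z_d-\bar y)z-C\varepsilon\|z\|.$$
By $(\mathcal H_2)$, and by Proposition 5.1 with $P=p$ and $\varphi=z_d$,

$$j_\alpha\ge j_0+c_2\varepsilon^2-G_\alpha(\bar v)-o(\mu+\varepsilon^2). \tag{6.2}$$

Together, (6.1) and (6.2) give
$$\tfrac{c_2}2\varepsilon^2+\big(\max G_\alpha-G_\alpha(\bar v)\big)\le o(\mu).$$
Both terms on the left are nonnegative, so both are $o(\mu)$. Returning to (6.2), we obtain the expansion of $j_\alpha$. ∎

### 6.2. The limit functional

By Lemma 3.1(3), $h_\alpha/\mu_\alpha$ converges locally uniformly on $(0,\infty)$ along subsequences. Its limit and the area are the only features of $\theta$ that matter at first order.

**Theorem 6.2.** Assume $(\mathcal H_2)$, and suppose that $h_\alpha/\mu_\alpha\to\hat h$ on $(0,\infty)$. Put $m_0=1-2\int_0^1\hat h$ and

$$\hat G(\bar v)=\int_\Gamma\frac{(\partial_Ap)^+}{\lambda}\Big(m_0+\int_0^\lambda\hat h\Big)dS+\int_{\Omega^+}p^+\hat h(\bar y)\,dx+\int_\Lambda z_d^+\hat h(\lambda)\,dx.$$

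Then $(j_0-j_\alpha)/\mu_\alpha\to\max\hat G$. Every cluster point of the controls of quasi-solutions is an optimal control that maximizes $\hat G$.

*Proof.* By Theorem 6.1, it suffices to show that $G_\alpha(\bar v)/\mu\to\hat G(\bar v)$. Fatou's lemma gives $\int_0^1\hat h\le1$. The integral over $\Lambda$ converges by Lemma 3.1(3).

Let $D_\delta$ be the part of the tube around $\Gamma$ where $0<\bar y<\delta$. On $\Omega^+\setminus D_\delta$ we have $p^+e\le C_\delta\,\bar ye\le C'_\delta\mu$. So dominated convergence applies there.

Parametrize $D_\delta$ by the foot $x\in\Gamma$ of the normal and by $s=\bar y$. Then
$$\int_{D_\delta}p^+e=\int_\Gamma\int_0^\delta W(x,s)\min\{h(s),\lambda(x,s)\}\,ds\,dS,$$
where $W$ is $p^+/\partial_{\mathbf n}\bar y$ times the Jacobian of normal coordinates. By (2.4), $W$ is continuous up to $s=0$, with $W(x,0)=(\partial_Ap)^+/\lambda$.

For fixed $\delta,\tau>0$ and small $\alpha$, the symmetry of $\mathcal C$ gives
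$$\int_0^\delta\min\{h,\tau\}\,ds=|\mathcal C\cap([0,\delta]\times[0,\tau])|=\mu+\int_1^\delta h+\int_1^\tau h.$$
Divide by $\mu$, let $\alpha\to0$, and then let $\delta\to0$. The limit is $m_0+\int_0^\tau\hat h$, locally uniformly in $\tau$. Bounding $W$ and $\lambda$ on each normal segment by their minima and maxima gives the surface term of $\hat G$. The term over $\Omega^+$ follows by monotone convergence as $\delta\to0$. ∎

**Corollary 6.1 (area law).** Assume $(\mathcal H_2)$ and let
$$I(\bar v)=\int_\Gamma\frac{(\partial_Ap)^+}{\lambda}\,dS.$$
For every admissible $R$, including $R=\infty$,

$$j_0-j_\alpha=(\max I+o(1))\times\begin{cases}2\alpha^2\log(1/\alpha)&\text{for }\theta^1\text{ and }\theta^{\log},\\[2pt] \pi^2\alpha^2/6&\text{for }\theta^W.\end{cases}$$

If $I$ has a unique maximizer, then for each of these three functions the whole family $v_\alpha$ converges to it.

*Proof.* By Proposition 3.1, $\hat h=0$, so $\hat G=I$. The last claim follows from Theorem 6.2 and Lemma 3.2. ∎

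**Remark 6.1.** If $z_d>\bar y$ in $\Omega^+$, Hopf's lemma gives $I(\bar v)>0$. The value error of the Scholtes scheme $y\xi\le t$ is then asymptotic to $(\max I)\,t\log(1/t)$. The logarithm comes from the area under the hyperbola, and $\theta^W$ removes it.

## 7. AN EXAMPLE WHERE THE LIMIT DEPENDS ON θ

### 7.1. Description of the example

Let $\Omega=(-2,2)$, $Ay=-y''$, $g=0$, $f=0$ and $\nu=1$. Let $z_d=N$ be a large constant. For constants $0<\ell\le1$ and $\lambda>0$, set
$$r=(|x|-2+\ell)^+,\qquad\bar y=\frac\lambda2r^2\Big(1-\frac r\ell\Big),\qquad\bar v=\lambda\Big(\frac{3r}\ell-1\Big).$$
Then $\bar y=S(\bar v)$, and $\bar v$ is regular, with $\Lambda=[-2+\ell,2-\ell]$ and contact force $\lambda$.

Let $v_1$ correspond to $(\ell,\lambda)=(1,1)$ and $v_2$ to $(\ell,\lambda)=(1/8,1/4)$. Let $U_{ad}$ be the segment of controls $v^\tau=(1-\tau)v_1+\tau v_2$, $0\le\tau\le1$. Choose $v_d$ as the multiple of $v_2-v_1$ for which $v_1$ and $v_2$ have the same cost. Fix a finite $R>2$.

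### 7.2. The two limits

**Theorem 7.1.** For large $N$, the optimal controls are exactly $v_1$ and $v_2$, and $(\mathcal H_2)$ holds. The relaxed optimal controls converge to $v_1$ for $\theta^1$, $\theta^{\log}$ and $\theta^W$. They converge to $v_2$ for $\theta^*$.

*Proof.* Up to an affine function of $\tau$, the cost of $v^\tau$ is $q(\tau)-Ns(\tau)$, where
$$s(\tau)=\int_\Omega S(v^\tau),\qquad q(\tau)=\tfrac12\|S(v^\tau)\|^2+\tfrac12\|v^\tau\|^2.$$
The function $q$ is Lipschitz and does not depend on $N$ or $v_d$. By comparison, $S$ is pointwise convex, so $s$ is convex.

Let $(y_i,\xi_i)$ be the state and multiplier of $v_i$. If $s$ were affine, then $S(v^{1/2})$ would be $(y_1+y_2)/2$, with multiplier $(\xi_1+\xi_2)/2$. This is impossible because $y_1\xi_2\not\equiv0$. Hence $s$ lies below its chord by at least $c_3\min(\tau,1-\tau)$, for some $c_3>0$. It follows that
$$J(S(v^\tau),v^\tau)-J(y_1,v_1)\ge(c_3N-C)\min(\tau,1-\tau).$$
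This proves the first assertion.

The adjoint states satisfy $p\le\frac N2r(\ell-r)$, and the difference between the two sides does not depend on $N$. Thus $I=N\ell/\lambda+O(1)$ as $N\to\infty$, that is,
$$I(v_1)=N+O(1),\qquad I(v_2)=N/2+O(1).$$
By Corollary 6.1, the three functions of [13] select $v_1$.

For $\theta^*$ we have $\hat h(s)=1/(4\sqrt s)$ and $m_0=0$. Estimating the three terms of $\hat G(v_1)$ in order gives
$$\hat G(v_1)\le\frac N2+\frac{\sqrt2\,N}6+\frac N2<\frac54N.$$
For $v_2$, the integral over $\Lambda$ alone gives
$$\hat G(v_2)\ge\frac{15}4\cdot\frac N2=\frac{15}8N.$$
By Theorem 6.2, $\theta^*$ selects $v_2$. ∎

**Remark 7.1.** A family that alternates between $\theta^1_\alpha$ and $\theta^*_\alpha$ as $\alpha\to0$ is still admissible. Its relaxed optimal controls do not converge. For general families, passing to a subsequence is therefore necessary.

## 8. Conclusions

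Under $(\mathcal H_2)$, the smoothing function acts at first order only through the area $\mu_\alpha$ and the profile $\hat h$. The artificial bound $R$ has no effect at this order. The three functions of [13] have $\hat h=0$, so their errors are proportional to their areas and they obey the same selection rule. A function that approaches $1$ more slowly can select another optimal control. The results do not cover singular free boundary points, biactive sets, or contact sets that reach $\partial\Omega$.

## References

[1] G. Anzellotti, S. Baldo, Asymptotic development by Γ-convergence, *Appl. Math. Optim.* 27 (1993).

[2] V. Barbu, *Optimal Control of Variational Inequalities*, Pitman, 1984.

[3] H. Berestycki, L. Caffarelli, L. Nirenberg, Uniform estimates for regularization of free boundary problems, in *Analysis and Partial Differential Equations*, Dekker, 1990.

[4] M. Bergounioux, Optimal control of an obstacle problem, *Appl. Math. Optim.* 36 (1997).

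[5] H. Brezis, Problèmes unilatéraux, *J. Math. Pures Appl.* 51 (1972).

[6] C. Christof, D. Hafemeyer, On the nonuniqueness and instability of solutions of tracking-type optimal control problems, arXiv:2007.08250.

[7] C. Christof, G. Wachsmuth, On second-order optimality conditions for optimal control problems governed by the obstacle problem, arXiv:1906.09065.

[8] D. Gilbarg, N. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[9] M. Haddou, A new class of smoothing methods for mathematical programs with equilibrium constraints, *Pac. J. Optim.* 5 (2009).

[10] P. Hansbo, M. G. Larson, A barrier-regularized symmetric Nitsche method for the Signorini problem, arXiv:2608.30470.

[11] M. Hintermüller, I. Kopacka, Mathematical programs with complementarity constraints in function space: C- and strong stationarity and a path-following algorithm, *SIAM J. Optim.* 20 (2009).

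[12] K. Kunisch, D. Wachsmuth, Path-following for optimal control of stationary variational inequalities, *Comput. Optim. Appl.* 51 (2012).

[13] E. H. Osmani, M. Haddou, N. Bensalem, A new relaxation method for optimal control of semilinear elliptic variational inequalities obstacle problems, arXiv:2007.04602.

[14] D. Ralph, S. J. Wright, Some properties of regularization and penalization schemes for MPECs, *Optim. Methods Softw.* 19 (2004).

[15] F. Rellich, Darstellung der Eigenwerte von Δu + λu = 0 durch ein Randintegral, *Math. Z.* 46 (1940).

[16] A. Schiela, D. Wachsmuth, Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints, *ESAIM Math. Model. Numer. Anal.* 47 (2013).

[17] S. Scholtes, Convergence properties of a regularization scheme for mathematical programs with complementarity constraints, *SIAM J. Optim.* 11 (2001).
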